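# On the limit law of the mode estimate for finely sampled smooth random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the kernel estimate of the mode of a real random field on $\mathbb R^N$, observed on a grid of mesh $\delta$ in a growing box of volume $V$. The field is the sum of a stationary scene, which may have sharp edges, and an independent, nondegenerate, differentiable Gaussian field. We assume polynomial mixing, a unique nondegenerate mode, a smooth kernel and a bandwidth $b\to0$ with $\delta=O(b)$. For $N=2$, if $b=o(V^{-1/3})$ and $\log(1/b)=o(V^{2/15})$, the error is of exact order $V^{-1/3}$ and follows Chernoff's law. The limit does not depend on the kernel, the bandwidth or the number of pixels. We also find the limits for larger bandwidths, and normal limits for $N=3$ and $N\ge4$. The results extend to the usual rule-of-thumb bandwidth when the resolution is high enough.

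**Keywords** Random field · Mode · Kernel estimate · Infill sampling · Cube root asymptotics · Occupation density.

## 1 Introduction

The kernel estimate of a mode goes back to [14]. For $n$ independent real observations, its error has a bias of order $b^2$ and a random part of order $(nb^3)^{-1/2}$, see [8]. Kernel density estimates for random fields on a fixed lattice are studied in [17] and [5]. In that setting, Younso [21] proves strong consistency of the mode estimate and bounds its error by $(\hat{\mathbf n}b^3/\log\hat{\mathbf n})^{-1/2}$ for real data, where $\hat{\mathbf n}$ is the number of sites. He applies the estimate to the grey levels of a photograph of coins, with a bandwidth proportional to $\hat{\mathbf n}^{-1/5}$.

This application raises a question. The same picture can be taken with more pixels, which increases $\hat{\mathbf n}$ and decreases the bandwidth without changing what the picture shows. *How accurate is the mode of a picture whose resolution is high?* Fixed-lattice theory does not answer this, because the joint densities of neighbouring pixels are no longer uniformly bounded. Even consistency is not obvious. The distribution of the values of a smooth function on a planar domain has a jump at each local extreme value and an infinite logarithmic peak at each nondegenerate saddle value. These are the singularities of Van Hove [20]; see [12] for image histograms. A small bandwidth could therefore lead the estimate to a saddle value.

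The closest earlier work concerns the density itself. For continuous-time processes, [6] and [4] obtain parametric rates, and [3] and [16] relate the variance to the regularity of the paths. Continuously indexed fields are treated in [2], and asymptotic normality under combined infill and increasing domain sampling in [9]. The location of a maximum requires more, namely uniform control of the increments of the estimate between nearby levels. To our knowledge, no limit law for the mode is known in the present setting.

We obtain such laws for every $N\ge2$. Assume the conditions of Section 3, and $\log(1/b)=o(V^{2/15})$ if $N=2$. Apart from a bias $O(b^2)$, the error behaves as follows.

| $N$ | Bandwidth | Exact order | Limit |
|---|---|---|---|
| $2$ | $b\ll V^{-1/3}$ | $V^{-1/3}$ | Chernoff |
| $2$ | $b\gg V^{-1/3}$ | $(Vb)^{-1/2}$ | normal |
| $3$ | any | $\{V^{-1}\log\min(b^{-1},V^{1/2})\}^{1/2}$ | normal |
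| $\ge4$ | any | $V^{-1/2}$ | normal |

In [7] and [11], cube root asymptotics come from a discontinuous criterion, such as the count in a window of fixed width. Our kernel is infinitely differentiable, and the roughness comes from the field. The proofs use the Fourier approach to occupation densities of [1] and [10], and the argmax method of [11] and [19]. The main step is a fourth moment bound for the empirical characteristic function of a small piece of the picture.

## 2 Kernel estimates for a finely sampled field

Let $\{Y(s),\,s\in\mathbb R^N\}$, $N\ge2$, be a strictly stationary real random field with marginal density $f$. For $\mathbf n=(n_1,\dots,n_N)$ put $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and $\hat{\mathbf n}=n_1\cdots n_N$. We observe
$$X_{\mathbf i}=Y(\delta\mathbf i),\qquad \mathbf i\in\mathcal I_{\mathbf n},$$
where $\delta=\delta_{\mathbf n}$ is the pixel size. The observed volume is $V=\hat{\mathbf n}\delta^N$. With a kernel $K$ and a bandwidth $b=b_{\mathbf n}$, set
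$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}b\Big).$$
Let $\hat m_{\mathbf n}$ be any measurable maximizer of $f_{\mathbf n}$ over $\mathbb R$. All limits are taken along a sequence of designs such that
$$\min_k n_k\delta\to\infty,\qquad b\to0,\qquad \delta=O(b).\tag{1}$$
The last condition says that the change of grey level between adjacent pixels is at most of the order of the bandwidth. The ratios $n_i/n_j$ are unrestricted. We write $L=\log(1/b)$ and $\hat K(t)=\int K(x)e^{itx}dx$.

## 3 General assumptions

We suppose that $Y=S+\xi$, where the scene $S$ and the texture $\xi$ are independent and strictly stationary. For a finite $E\subset\mathbb R^N$, let $\mathcal B(E)$ be generated by $(S(s),\xi(s))$, $s\in E$. Let $\rho(t)$ be the supremum of the correlations between square integrable variables measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$, over finite sets with $\operatorname{dist}(E,E')\ge t$.

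**H1.** $\xi$ is a centered Gaussian field whose covariance $\gamma$ is of class $C^2$, integrable, and satisfies $\int\gamma>0$.

**H2.** There is a random vector $\nabla S(0)$ such that $\{S(s)-S(0)-s\cdot\nabla S(0)\}/|s|\to0$ in probability as $s\to0$.

**H3.** $\rho(t)=O(t^{-\theta})$ for some $\theta>N$.

**H4.** $f$ has a unique global maximizer $m$, and $\kappa:=-f''(m)>0$.

**H5.** $K$ is an even probability density in the Schwartz class, for instance the normal density.

These assumptions and (1) are in force throughout.

Assumption H3 is the maximal correlation version of the polynomial strong mixing condition in [21]. For Gaussian fields the two kinds of coefficient are equivalent [13]. H1–H3 hold, for example, when $S$ is a Poisson pattern of discs with bounded radii and independent grey levels, and $\xi$ is white noise convolved with a smooth compactly supported function of nonzero integral. In this example $\nabla S(0)=0$ although $S$ has edges. No moment of $S$ is required.

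The vector $(\xi(0),\nabla\xi(0))$ is nondegenerate (see the proof of Lemma 1). Hence $(Y(0),\nabla Y(0))$ has a continuous positive density $p$ on $\mathbb R\times\mathbb R^N$. Put
$$p_0=p(m,0),\qquad \Pi(0)=p_0,\qquad \Pi(\tau)=\sum_{\mathbf k\in\mathbb Z^N}p(m,2\pi\mathbf k/\tau)\quad(\tau\ne0).$$
As $p(m,\cdot)$ is a mixture of translates of one Gaussian density, $p_0\le\Pi(\tau)\le C(1+|\tau|)^N$.

Likewise $f$ is a Gaussian mixture. It vanishes at infinity and its derivatives of all orders are bounded. With $\mu_2=\int x^2K(x)dx$, we have $(\mathbb Ef_{\mathbf n})^{(j)}=f^{(j)}+\frac12\mu_2b^2f^{(j+2)}+O(b^4)$ uniformly. By H4, for small $b$ the function $\mathbb Ef_{\mathbf n}$ has a unique maximizer $m_b$, and
$$m_b=m+\frac{\mu_2f'''(m)}{2\kappa}b^2+o(b^2),\qquad \mathbb Ef_{\mathbf n}(m_b)-\mathbb Ef_{\mathbf n}(x)\ge c\min(|x-m_b|,1)^2.\tag{2}$$

## 4 Main results

### 4.1 Uniform convergence of the density estimate

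We write $\|\cdot\|_4$ for the norm of $L^4(\mathbb P)$.

**Theorem 1** *We have*
$$\Big\|\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x)|\Big\|_4\le C\big(V^{-1/2}+\mathbb I_{\{N=2\}}V^{-3/4}L^{5/4}\big).$$

Thus the rate over the whole line is $V^{-1/2}$, without a logarithm, when $N\ge3$ or $L=O(V^{1/5})$. In these cases the Borel–Cantelli lemma gives $\sup|f_{\mathbf n}-f|\to0$ and $\hat m_{\mathbf n}\to m$ almost surely along any sequence with $\sum V^{-2}<\infty$.

### 4.2 Limit laws for the mode estimate

Let $W$ be a standard two-sided Brownian motion. Chernoff's law is the law of $\mathcal C=\arg\max_u\{W(u)-u^2\}$.

**Theorem 2** *Let $N=2$. Suppose that $L=o(V^{2/15})$, $\delta/b\to\lambda\in[0,\infty)$ and $bV^{1/3}\to\beta\in[0,\infty]$.*

*(i) If $\beta=0$, then*
$$V^{1/3}(\hat m_{\mathbf n}-m)\Rightarrow\Big(\frac{16\pi^2p_0}{\kappa^2}\Big)^{1/3}\mathcal C.\tag{3}$$

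*(ii) If $0<\beta<\infty$, then $V^{1/3}(\hat m_{\mathbf n}-m)\Rightarrow\arg\max_u\{\mathbb G(u)-\kappa u^2/2\}$. Here $\mathbb G$ is the continuous centered Gaussian process with stationary increments, $\mathbb G(0)=0$ and*
$$\mathbb E\,\mathbb G(u)^2=2\pi\int\frac{|e^{itu}-1|^2}{t^2}\,\hat K(\beta t)^2\,\Pi(\lambda\beta t)\,dt.\tag{4}$$

*(iii) If $\beta=\infty$, then $\sqrt{Vb}\,(\hat m_{\mathbf n}-m_b)\Rightarrow\mathcal N(0,\sigma_2^2/\kappa^2)$, where $\sigma_2^2=2\pi\int\hat K(t)^2\Pi(\lambda t)dt$. For $\lambda=0$ this is $4\pi^2p_0\int K^2$.*

By a subsequence argument, (3) does not require $\delta/b$ to converge. The condition on $L$ allows every bandwidth bounded below by a power of $V$.

**Theorem 3** *(i) Let $N=3$ and $\Lambda=\log\min(b^{-1},V^{1/2})$. Then*
$$\sqrt{V/\Lambda}\,(\hat m_{\mathbf n}-m_b)\Rightarrow\mathcal N(0,8\pi^2p_0/\kappa^2).$$

*(ii) Let $N\ge4$, and let $f_s$ be the density of $(Y(s),Y(0))$. Then*
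$$\sqrt V\,(\hat m_{\mathbf n}-m_b)\Rightarrow\mathcal N(0,\sigma_N^2/\kappa^2),\qquad \sigma_N^2=\int_{\mathbb R^N}\partial_1\partial_2f_s(m,m)\,ds.$$
*The integral converges absolutely and $\sigma_N^2\ge\kappa^2\int\gamma>0$.*

### 4.3 Bandwidths chosen from the data

Let $r$ denote the order of the random error. We distinguish four cases.

- **A.** $N=2$, $\beta<\infty$: $r=V^{-1/3}$.
- **B.** $N=2$, $\beta=\infty$: $r=(Vb)^{-1/2}$.
- **C.** $N=3$: $r=(\Lambda/V)^{1/2}$.
- **D.** $N\ge4$: $r=V^{-1/2}$.

**Theorem 4** *Under the conditions of Theorem 2 or 3, suppose that $b^2=O(r)$. The conclusion remains true if $\hat m_{\mathbf n}$ is computed with a random bandwidth $\hat b>0$ such that $\hat b/b\to1$ in probability.*

The rule used in [21], taken from [15], is $\hat b=1.06\,\hat\sigma\,\hat{\mathbf n}^{-1/5}$, where $\hat\sigma$ is the sample standard deviation.

**Corollary 1** *Let $N=2$, $\mathbb EY(0)^2<\infty$ and $\min_kn_k\delta\to\infty$. If*
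$$V=o(\hat{\mathbf n}^{3/5}),\qquad \log\hat{\mathbf n}=o(V^{2/15}),$$
*then the mode estimate with this bandwidth satisfies (3).*

For $V=\hat{\mathbf n}^{\alpha}$ with $0<\alpha<3/5$, the error is therefore of exact order $\hat{\mathbf n}^{-\alpha/3}$. The fixed-lattice expression would give the much smaller value $\hat{\mathbf n}^{-1/5}\sqrt{\log\hat{\mathbf n}}$. Within the range of the corollary, adding pixels to the same window leaves the first-order law of the error unchanged.

## 5 Discussion on the role of $N$ and of the bandwidth

On a fixed lattice, the rate of [21] involves $N$ only through $\hat{\mathbf n}$. Here $N$ determines the regularity of the fluctuation of $f_{\mathbf n}$. Its spectrum at frequency $t$ decays like $|t|^{-N}$, which is the Brownian decay for $N=2$. The fluctuation has a square integrable derivative in the limit for $N\ge4$, and $N=3$ is the borderline.

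The constant in (3) has a geometric interpretation, which is not used in the proofs. In the plane, a local extremum with Hessian $H$ produces a jump $2\pi|\det H|^{-1/2}$ in the occupation density. A saddle produces a logarithmic peak whose Fourier transform has the same size. The Kac–Rice formula counts critical points with the weight $|\det H|$, which cancels the determinant in the squared jump. What remains is the Brownian variance $4\pi^2p_0$.

Smoothing helps for $N=2$. If $\delta=O(V^{-1/5})$, Theorem 2(iii) and (2) give an error of order $V^{-2/5}$ for $b\asymp V^{-1/5}$. So the exponent $1/5$ of the rule of thumb is suitable, provided it is applied to the area and not to the pixel count. For $N\ge4$, any $b=o(V^{-1/4})$ satisfying (1) gives the rate $V^{-1/2}$.

The segmentation threshold in [21] minimizes $f_{\mathbf n}$ between two peaks. Suppose that $f$ has a unique minimizer on a fixed compact interval, at an interior point where $f''>0$. Then Theorems 2–4 hold for the minimizer of $f_{\mathbf n}$ on that interval, with $m$ replaced by this point and $\kappa=f''(m)$. The proofs apply to $-f_{\mathbf n}$, because the limiting fluctuations are symmetric in law.

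We do not claim that the exponent $2/15$ is sharp. Vector-valued fields and the range $\delta\gg b$ are not treated.

## 6 Proofs

The constants $c,C>0$ may change from line to line and do not depend on $\mathbf n$. We may assume that $\delta\le1$, $b\le1/e$ and $n_k\delta\ge1$. A *cell* is a cube $\mathbf z+[0,1)^N$, $\mathbf z\in\mathbb Z^N$, containing a sampling point. There are at most $CV$ cells. Put
$$w(t)=\delta+(1+|t|)^{-1},\qquad \ell(t)=\log(e+|t|).$$
By (1) and H5,
$$w(t)\le C\,\frac{1+b|t|}{1+|t|},\qquad |\hat K(bt)|\le C_j(1+b|t|)^{-j}\quad\text{for every }j.\tag{5}$$

We use the following inequality [18, Theorem 2.1]. Let $\eta_1,\dots,\eta_J$ be centered, and suppose that any two disjoint subfamilies have maximal correlation at most $\rho_0<1$. Then, for $k=2,4$,
$$\mathbb E\Big|\sum\eta_j\Big|^k\le C(\rho_0)\Big\{\Big(\sum\mathbb E\eta_j^2\Big)^{k/2}+\sum\mathbb E|\eta_j|^k\Big\}.\tag{6}$$
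It applies to variables attached to distinct cells. Indeed, split the cells into classes according to $\mathbf z$ modulo a fixed integer $M_0$ with $\rho(M_0-1)<1$.

**Lemma 1** *(a) For all $s,t,t'$,*
$$\operatorname{var}\{t\xi(s)-t'\xi(0)\}\ge c(t-t')^2+c\min(|s|,1)^2(t^2+t'^2).$$

*(b) Let $s_1,\dots,s_4$ lie in one cell, and put $z=s_1+s_2-s_3-s_4$, $u=s_1-s_2+s_3-s_4$, $v=s_1-s_2-s_3+s_4$. Then*
$$\operatorname{var}\{\xi(s_1)+\xi(s_2)-\xi(s_3)-\xi(s_4)\}\ge c(|z|^2+|u|^2|v|^2).$$

*(c) On any finite subset of a cell, $\xi$ has the same law as $\xi^\circ+\zeta$, where $\xi^\circ$ is a Gaussian vector and $\zeta$ is an independent real $\mathcal N(0,c)$ variable.*

**Proof** By H1, the spectral density of $\xi$ is continuous and positive at $0$. It is therefore bounded below on a ball $B=\{|y|\le y_0\}$ with $y_0\le N^{-1/2}$. This makes $(\xi(0),\nabla\xi(0))$ nondegenerate, and gives
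$$\operatorname{var}\sum a_s\xi(s)\ge c\int_B\Big|\sum a_se^{iy\cdot s}\Big|^2dy.\tag{7}$$
In particular, $\gamma(0)+\gamma(s)\ge c$ and $\gamma(0)-\gamma(s)\ge c\min(|s|,1)^2$. The variance in (a) equals
$$\tfrac12\{\gamma(0)+\gamma(s)\}(t-t')^2+\tfrac12\{\gamma(0)-\gamma(s)\}(t+t')^2,$$
which proves (a).

For (b), put $C_1=\cos(y\cdot(s_1-s_2)/2)$ and $C_2=\cos(y\cdot(s_3-s_4)/2)$. Then
$$|e^{iy\cdot s_1}+e^{iy\cdot s_2}-e^{iy\cdot s_3}-e^{iy\cdot s_4}|^2=16\sin^2\frac{y\cdot u}4\,\sin^2\frac{y\cdot v}4+16\,C_1C_2\sin^2\frac{y\cdot z}4.$$
For $y\in B$, all the angles are at most $1/2$ in absolute value. The expression is thus at least $c\{(y\cdot u)^2(y\cdot v)^2+(y\cdot z)^2\}$. Since $\int_B(y\cdot u)^2(y\cdot v)^2dy=c\{|u|^2|v|^2+2(u\cdot v)^2\}$, (b) follows from (7).

For (c), let $\eta(x)=\sum a_s\xi(s+x)$, the sum being over the given subset. By H3,
$$\Big(\sum a_s\Big)^2\int\gamma=\int\operatorname{cov}(\eta(x),\eta(0))\,dx\le\operatorname{var}\eta(0)\int\rho\big((|x|-\sqrt N)_+\big)dx\le C\operatorname{var}\eta(0).$$
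So the covariance matrix stays nonnegative definite when a fixed small $c>0$ is subtracted from all its entries. □

For a smooth compactly supported $g$ with $g(-t)=\overline{g(t)}$, define
$$\phi_g(y)=\frac1{2\pi}\int g(t)e^{ity}dt,\qquad U_g(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\{\phi_g(X_{\mathbf i}-x)-\mathbb E\phi_g(X_{\mathbf i}-x)\},$$
$$A(g)^2=V^{-1}\int|g(t)|^2w(t)^Ndt.$$
Note that $U_g'=U_{-itg}$. For a union $D$ of cells, let $U_{g,D}$ be the part of the sum with $\delta\mathbf i\in D$.

**Lemma 2** *Let $g$ vanish outside $[-T,T]$, $T\ge1$, and let $D$ consist of $J$ cells. For every $x$,*
$$\mathbb EU_{g,D}(x)^2\le CA(g)^2\frac JV,\qquad \mathbb EU_{g,D}(x)^4\le CA(g)^4\,\frac{J^2+JT\ell(T)}{V^2}.$$
*Moreover,*
$$\sup_x\mathbb EU_g(x)^4+\int\mathbb EU_g(x)^4dx\le CA(g)^4\{1+T\ell(T)/V\}.\tag{8}$$

**Proof** Fix a cell and let $I(t)=\delta^N\sum_se^{itY(s)}$, where $s$ runs over its sampling points. We first show that
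$$\mathbb E|I(t)|^2\le Cw(t)^N,\qquad \mathbb E|I(t)|^4\le Cw(t)^{2N}\ell(t).\tag{9}$$
Comparison with an integral gives
$$\delta^N\sum_{y\in\delta\mathbb Z^N,\ |y|\le2\sqrt N}e^{-c\tau^2|y|^2}\le Cw(\tau)^N.\tag{10}$$
Expand the powers of $|I(t)|$. By independence, each term is bounded in modulus by the corresponding characteristic function of $\xi$. The first bound in (9) then follows from Lemma 1(a) and (10).

For the second bound, the map $(s_1,s_2,s_3,s_4)\mapsto(s_1,z,u,v)$ is injective, and $z,u,v$ belong to the index set in (10). By Lemma 1(b), summing over $s_1$, $z$ and $v$,
$$\mathbb E|I(t)|^4\le C\delta^{3N}\sum_{z,u,v}e^{-ct^2(|z|^2+|u|^2|v|^2)}\le Cw(t)^N\,\delta^N\sum_uw(t|u|)^N.$$
Finally,
$$\delta^N\sum_uw(t|u|)^N\le C\delta^N+C\int_{|y|\le C}(1+|t||y|)^{-N}dy\le Cw(t)^N\ell(t).$$
This proves (9).

Let $F(x)=\delta^N\sum_s\phi_g(Y(s)-x)=(2\pi)^{-1}\int g(t)I(t)e^{-itx}dt$. By Plancherel's identity and (9),
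$$\mathbb E\int F^2\le CVA(g)^2.$$
By the Cauchy–Schwarz inequality, $\sup F^2\le CT\int|gI|^2$. Minkowski's inequality and (9) then give
$$\mathbb E\int F^4\le CT\,\mathbb E\Big(\int|gI|^2\Big)^2\le CT\Big(\int|g(t)|^2\|I(t)\|_4^2\,dt\Big)^2\le CT\ell(T)V^2A(g)^4.$$

These bounds also hold at each fixed $x$. Indeed, by Lemma 1(c), $F$ has the law of $F^\circ(\cdot-\zeta)$, where $\zeta$ is independent of $F^\circ$ and has a bounded density. Hence
$$\mathbb E|F(x)|^k\le C\,\mathbb E\int|F^\circ|^k=C\,\mathbb E\int|F|^k.$$

The cell contributes $(F-\mathbb EF)/V$ to $U_g$, so (6) yields the pointwise assertions. For the integral in (8), integrate (6) in $x$, bounding one of the two factors $\sum\mathbb E\eta_j^2$ by its supremum. □

**Lemma 3** *Let $g_{\mathbf n}$ vanish outside $[-T_{\mathbf n},T_{\mathbf n}]$, where $T_{\mathbf n}\ge1$ and $T_{\mathbf n}\ell(T_{\mathbf n})=o(V)$. If $A(g_{\mathbf n})=O(1)$ and $\operatorname{var}U_{g_{\mathbf n}}(m_b)\to\sigma^2$, then $U_{g_{\mathbf n}}(m_b)\Rightarrow\mathcal N(0,\sigma^2)$.*

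**Proof** We use Bernstein's blocking method. The cells form $H\to\infty$ layers along the first axis, each with at most $CV/H$ cells. Let $M=\lfloor H^{1/3}\rfloor$. Divide the layers into $M$ slabs of at most $CH/M$ layers, separated by corridors of $M$ layers. By Lemma 2, the total contribution of the corridors has variance $O(M^2/H)\to0$. The contributions $\eta_1,\dots,\eta_M$ of the slabs satisfy
$$\mathbb E\eta_j^2\le C/M,\qquad \sum_j\mathbb E\eta_j^4\le C\{M^{-1}+T_{\mathbf n}\ell(T_{\mathbf n})/V\}\to0.$$
Replacing the $\eta_j$ by independent copies changes the variance of their sum, and its characteristic function, by $O(M\rho(M))\to0$. Lyapunov's theorem completes the proof. □

To compute variances, put
$$\Gamma_s(t,t')=\mathbb Ee^{itY(s)-it'Y(0)}-\mathbb Ee^{itY(0)}\,\mathbb Ee^{-it'Y(0)},$$
$$R_{\mathbf n}(t,t')=\delta^N\sum_{\mathbf j\in\mathbb Z^N}\nu(\mathbf j)\Gamma_{\delta\mathbf j}(t,t'),\qquad \nu(\mathbf j)=\prod_k(1-|j_k|/n_k)_+.$$
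By stationarity,
$$V\operatorname{var}U_g(m_b)=\frac1{4\pi^2}\iint g(t)\,\overline{g(t-a)}\,e^{-iam_b}R_{\mathbf n}(t,t-a)\,da\,dt.\tag{11}$$

**Lemma 4** *(a) $|R_{\mathbf n}(t,t-a)|\le Ce^{-ca^2}w(t)^N$.*

*(b) If $|t_{\mathbf n}|\to\infty$ and $\delta|t_{\mathbf n}|\to\tau<\infty$, then $|t_{\mathbf n}|^NR_{\mathbf n}(t_{\mathbf n},t_{\mathbf n}-a)\to\Psi_\tau(a)$ for every $a$, where*
$$\int e^{-iam}\Psi_\tau(a)\,da=(2\pi)^{N+1}\Pi(\tau).$$

*(c) For fixed $t,t'$, $R_{\mathbf n}(t,t')\to\int\Gamma_s(t,t')\,ds$.*

**Proof** We have $|\Gamma_s|\le C\rho(|s|)$, and Lemma 1(a) gives a Gaussian bound for $|\Gamma_s|$. A weighted geometric mean of these two bounds gives, for some $\theta'>N$,
$$|\Gamma_s(t,t-a)|\le C(1+|s|)^{-\theta'}\exp\{-ca^2-c\min(|s|,1)^2t^2\}.\tag{12}$$
Together with (10), this proves (a). Since $Y$ is continuous in probability, $\Gamma_s$ is continuous in $s$. So (12) and dominated convergence prove (c).

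For (b), the terms with $|\delta\mathbf j|>1$ contribute at most $C|t_{\mathbf n}|^Ne^{-ct_{\mathbf n}^2}\to0$. Index the other terms by $u=t_{\mathbf n}\delta\mathbf j$. They are bounded by $Ce^{-c|u|^2}$. If $u_{\mathbf n}\to u$, then H1 and H2 give
$$\Gamma_{u_{\mathbf n}/t_{\mathbf n}}(t_{\mathbf n},t_{\mathbf n}-a)\to\Phi(a,u):=\mathbb E\,e^{iaY(0)+iu\cdot\nabla Y(0)},$$
and the corresponding weight $\nu$ tends to $1$ by (1). The limit is therefore
$$\Psi_0(a)=\int\Phi(a,u)\,du,\qquad\text{or}\qquad\Psi_\tau(a)=\tau^N\sum_{\mathbf j}\Phi(a,\tau\mathbf j)\quad\text{if }\tau>0.$$
The function $\Phi$ has Gaussian decay. The stated integral follows from Fourier inversion and, when $\tau>0$, from Poisson's summation formula for the Gaussian mixture $p(m,\cdot)$. □

Write $Z=f_{\mathbf n}-\mathbb Ef_{\mathbf n}$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $T\ge1$, define
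$$Z_{\le T}=U_{\hat K(bt)\chi(t/T)},\qquad Z_T=Z_{\le T}-Z_{\le T/2}\quad(T\ge2).$$
For $T_0\ge1$ we have $Z=Z_{\le T_0}+\sum_{k\ge1}Z_{2^kT_0}$, with uniform convergence, because $\hat K(b\,\cdot)$ is integrable. Put
$$\omega(T)=V^{-1/2}\,T^{(1-N)/2}(1+bT)^{-4}\{1+T\ell(T)/V\}^{1/4}.$$
By (5) and (8), both $Z_T$ and $Z_T'/T$ have fourth moments at most $C\omega(T)^4$, at each point and after integration over $\mathbb R$. On any interval $J$ of length at least $1/T$,
$$\sup_JF^4\le CT\int_J(F^4+T^{-4}F'^4).$$
Consequently, for such an interval, including $J=\mathbb R$,
$$\Big\|\sup_J|Z_T|\Big\|_4\le C\{T\min(|J|,1)\}^{1/4}\omega(T).\tag{13}$$
The same bound holds for $Z_{\le1}$ with $T=1$.

**Proof of Theorem 1** By (13), the norm to be bounded is at most
$$C\sum_{k\ge0}2^{k/4}\omega(2^k)\le CV^{-1/2}\sum_{k\ge0}2^{k(3-2N)/4}+CV^{-3/4}\sum_{k\ge0}\frac{2^{k(2-N)/2}(k+1)^{1/4}}{(1+2^kb)^4}.$$
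The first series converges. The second is bounded for $N\ge3$, and is $O(L^{5/4})$ for $N=2$. □

From now on, the conditions of Theorem 2 or 3 hold. In all four cases, $r\to0$ and eventually $r\ge V^{-1/2}$. Hence
$$r^{-1}\ell(1/r)=o(V).\tag{14}$$
Fix $q\ge1$, with $q=1$ in cases B–D, and write $Z^\flat=Z_{\le q/r}$ and $Z^\sharp=Z-Z^\flat$.

**Lemma 5** *For large $\mathbf n$, every $x$ and every $h\ge r$,*
$$\|(Z^\flat)'(x)\|_4\le Cq^{1/2}r,\qquad \Big\|\sup_{|y-x|\le h}|Z^\sharp(y)|\Big\|_4\le C(h/r)^{1/4}r^2\varepsilon_{\mathbf n}.$$
*In case A, $\varepsilon_{\mathbf n}=q^{-1/4}+V^{-1/6}L^{5/4}$. In cases B–D, $\varepsilon_{\mathbf n}\to0$ and $\sup_x\|(Z^\flat)''(x)\|_4\to0$. In every case,*
$$\Big\|\sup_{|y-x|\le h}|Z(y)-Z(x)|\Big\|_4\le Crh.\tag{15}$$

**Proof** By (5), (8) and (14), for $j=1,2$,
$$\|(Z^\flat)^{(j)}(x)\|_4^2\le\frac CV\int_0^{2q/r}\frac{t^{2j}\,dt}{(1+t)^N(1+bt)^8}.\tag{16}$$
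For $j=1$, this is at most a constant times $q/(Vr)$, $1/(Vb)$, $\Lambda/V$ and $1/V$ in cases A, B, C and D. These quantities equal $qr^2$. For $j=2$, it is at most a constant times $1/(Vb^3)$, $1/\Lambda$ and $V^{-1/2}$ in cases B, C and D. These tend to $0$.

Put $T_k=2^kq/r$. By (13), the norm of the supremum of $|Z^\sharp|$ is at most $C(h/r)^{1/4}\Sigma$, where $\Sigma=\sum_{k\ge1}(rT_k)^{1/4}\omega(T_k)$. In case A,
$$\Sigma\le Cr^{1/4}\{V^{-1/2}(r/q)^{1/4}+V^{-3/4}L^{5/4}\}=Cr^2\{q^{-1/4}+V^{-1/6}L^{5/4}\}.$$
In the other cases, (14) gives
$$\Sigma\le CV^{-1/2}r^{(N-1)/2}\sum_{k\ge1}\frac{2^{k(2-N)/2}(k+1)^{1/4}}{(1+2^kb/r)^4}.$$
This is $O(r^2(r/b)^{7/2})$ in case B, where $r/b=(Vb^3)^{-1/2}\to0$. It is $O(r^2\Lambda^{-1/2})$ in case C and $O(r^{5/2})$ in case D.

For (15), take $q=1$, integrate the bound on $(Z^\flat)'$, and add the bound on $Z^\sharp$. In case A we use $V^{-1/6}L^{5/4}\to0$, which is the assumption $L=o(V^{2/15})$. □

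**Proof of Theorems 2 and 3**

*Step 1: the rate.* By Theorem 1 and (2), $\mathbb P(|\hat m_{\mathbf n}-m_b|>1)\to0$. Let $j\ge0$ with $2^jr\le1$, and suppose that $2^jr<|\hat m_{\mathbf n}-m_b|\le2^{j+1}r$. Since $f_{\mathbf n}(\hat m_{\mathbf n})\ge f_{\mathbf n}(m_b)$, (2) gives
$$\sup_{|y-m_b|\le2^{j+1}r}|Z(y)-Z(m_b)|\ge c\,4^jr^2.$$
By (15) and Markov's inequality, this has probability at most $C16^{-j}$. Summing over $j$ shows that $(\hat m_{\mathbf n}-m_b)/r$ is tight.

*Step 2: reduction to a local process.* The variable $(\hat m_{\mathbf n}-m_b)/r$ maximizes
$$r^{-2}\{f_{\mathbf n}(m_b+ru)-f_{\mathbf n}(m_b)\}=\mathbb G_{\mathbf n}(u)-\kappa u^2/2+o(1),$$
where $\mathbb G_{\mathbf n}(u)=r^{-2}\{Z(m_b+ru)-Z(m_b)\}$. The remainder is deterministic and locally uniform in $u$.

The argmax theorem [19, Theorem 3.2.2] states that tight maximizers converge in law when the processes converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. It remains to find the limit of $\mathbb G_{\mathbf n}$.

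In cases B–D, Lemma 5 and Taylor's formula give, uniformly on compact sets,
$$\mathbb G_{\mathbf n}(u)=u\,(Z^\flat)'(m_b)/r+o_{\mathbb P}(1).$$
Here $(Z^\flat)'/r=U_{g_{\mathbf n}}$ with
$$g_{\mathbf n}(t)=-it\,k_{\mathbf n}(t)/r,\qquad k_{\mathbf n}(t)=\hat K(bt)\chi(rt).$$
The estimate of the integral in (16) shows that $A(g_{\mathbf n})=O(1)$. Suppose that $\operatorname{var}U_{g_{\mathbf n}}(m_b)\to\sigma^2$. Then Lemma 3 and (14) give $\mathbb G_{\mathbf n}(u)\Rightarrow u\,\mathcal N(0,\sigma^2)$, and so $(\hat m_{\mathbf n}-m_b)/r\Rightarrow\mathcal N(0,\sigma^2/\kappa^2)$. Only the variance has to be computed in these three cases.

*Step 3: variances for $N=2$.* Let $\epsilon\to0$ with $\delta/\epsilon\to\mu<\infty$. Let $G_{\mathbf n}$ be admissible multipliers converging locally uniformly to $G$, with
$$|G_{\mathbf n}(\tau)|\le C\min(|\tau|,1)(1+b|\tau|/\epsilon)^{-2}.$$
We claim that
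$$\frac V\epsilon\operatorname{var}U_{G_{\mathbf n}(\epsilon\,\cdot)}(m_b)\to2\pi\int|G(\tau)|^2\,\Pi(\mu\tau)\,\frac{d\tau}{\tau^2}.\tag{17}$$
Substitute $t=\tau/\epsilon$ in (11). The left side of (17) becomes
$$\frac1{4\pi^2}\iint G_{\mathbf n}(\tau)\,\overline{G_{\mathbf n}(\tau-\epsilon a)}\,e^{-iam_b}\,\epsilon^{-2}R_{\mathbf n}(\tau/\epsilon,\tau/\epsilon-a)\,da\,d\tau.$$
We have $|G_{\mathbf n}(\tau-\epsilon a)|\le C(1+|a|)\min(|\tau|+\epsilon,1)$. By (5) and Lemma 4(a), the integrand is bounded by $C(1+|a|)e^{-ca^2}\min(1,\tau^{-2})$. Lemma 4(b) and dominated convergence prove (17).

In case B, take $\epsilon=b$ and $G_{\mathbf n}(\tau)=-i\tau\hat K(\tau)\chi(r\tau/b)$. Then $g_{\mathbf n}(t)=G_{\mathbf n}(bt)/(br)$ and $Vbr^2=1$. So (17) gives $\sigma^2=\sigma_2^2$, which proves Theorem 2(iii).

*Step 4: case A.* Write $\mathbb G_{\mathbf n}=\mathbb G_{\mathbf n}^\flat+\mathbb G_{\mathbf n}^\sharp$ according to $Z=Z^\flat+Z^\sharp$. By Lemma 5, for fixed $q$ and $M\ge1$,
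$$\|\mathbb G_{\mathbf n}^\flat(u)-\mathbb G_{\mathbf n}^\flat(v)\|_4\le Cq^{1/2}|u-v|,\qquad \limsup\Big\|\sup_{|u|\le M}|\mathbb G_{\mathbf n}^\sharp(u)|\Big\|_4\le C(M/q)^{1/4}.\tag{18}$$
The first bound makes $\mathbb G_{\mathbf n}^\flat$ tight in $C[-M,M]$, by Kolmogorov's criterion. Since $q$ is arbitrary, the second makes $\mathbb G_{\mathbf n}$ tight.

For real numbers $c_l,u_l$, put $P(\tau)=\sum_lc_l(e^{-i\tau u_l}-1)$. Then $\sum_lc_l\mathbb G_{\mathbf n}^\flat(u_l)=U_g(m_b)$ with
$$g(t)=r^{-2}G_{\mathbf n}(rt),\qquad G_{\mathbf n}(\tau)=P(\tau)\hat K(b\tau/r)\chi(\tau/q).$$
For fixed $q$, we have $A(g)=O(1)$ by (5). Apply (17) with $\epsilon=r$ and $\mu=\lambda\beta$, recalling that $Vr^3=1$. By Lemma 3, the linear combination has a centered normal limit with variance
$$2\pi\int|P(\tau)|^2\chi(\tau/q)^2\hat K(\beta\tau)^2\,\Pi(\lambda\beta\tau)\,\frac{d\tau}{\tau^2}.$$
Letting $q\to\infty$ and using (18), we obtain $\mathbb G_{\mathbf n}\Rightarrow\mathbb G$, with $\mathbb G$ given by (4). This includes $\beta=0$.

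For $u\ne v$ we have $0<\mathbb E\{\mathbb G(u)-\mathbb G(v)\}^2\le C|u-v|$. Thus $\mathbb G$ has continuous paths. Its increments are stationary, so $\mathbb G(u)=o(u^2)$ almost surely at infinity, and $\mathbb G(u)-\kappa u^2/2$ attains its maximum. A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer [11, Lemma 2.6]. The argmax theorem therefore applies. Since $m_b-m=O(b^2)=o(r)$, Theorem 2(ii) follows.

If $\beta=0$, then (4) equals $4\pi^2p_0|u|$, so that $\mathbb G=2\pi\sqrt{p_0}\,W$ in law. By Brownian scaling, $\arg\max\{a_1W(u)-a_2u^2\}$ has the law of $(a_1/a_2)^{2/3}\mathcal C$. Taking $a_1=2\pi\sqrt{p_0}$ and $a_2=\kappa/2$ gives (3).

*Step 5: case C.* By (11), $\operatorname{var}U_{g_{\mathbf n}}(m_b)=\Lambda^{-1}\int Q_{\mathbf n}(t)dt$, where
$$Q_{\mathbf n}(t)=\frac1{4\pi^2}\int t(t-a)\,k_{\mathbf n}(t)k_{\mathbf n}(t-a)\,e^{-iam_b}R_{\mathbf n}(t,t-a)\,da.\tag{19}$$
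Let $\epsilon=\max(b,r)$. Since $V^{-1/2}\le r\le(V^{-1}\log V)^{1/2}$, we have $\log(1/\epsilon)\sim\Lambda$. By (5) and Lemma 4(a),
$$|Q_{\mathbf n}(t)|\le C(1+|t|)^{-1}(1+\epsilon|t|)^{-1}.$$
So the ranges $|t|\le1$ and $|t|\ge1/\epsilon$ contribute $O(1)$ to the integral.

On the remaining range, write $t=\pm\epsilon^{-y}$ with $0<y<1$. For fixed $y$, we have $|t|\to\infty$, $\delta t\to0$, and both factors $k_{\mathbf n}$ tend to $1$. Lemma 4(a,b) gives $|t|Q_{\mathbf n}(t)\to4\pi^2p_0$. Bounded convergence in $y$, for the two signs, yields
$$\int Q_{\mathbf n}\sim8\pi^2p_0\log(1/\epsilon).$$
This proves Theorem 3(i).

*Step 6: case D.* Now $\operatorname{var}U_{g_{\mathbf n}}(m_b)=\int Q_{\mathbf n}$, with $Q_{\mathbf n}$ as in (19). The integrand is bounded by $C(1+|a|)e^{-ca^2}(1+|t|)^{2-N}$, which is integrable for $N\ge4$. By Lemma 4(c), the variance converges to
$$\int_{\mathbb R^N}\frac1{4\pi^2}\iint tt'\,e^{-i(t-t')m}\,\Gamma_s(t,t')\,dt\,dt'\,ds.$$
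This integral converges absolutely by (12). Its inner part equals $\partial_1\partial_2f_s(m,m)-f'(m)^2$, and $f'(m)=0$. So the limit is $\sigma_N^2$.

For the lower bound, put $g=-itk_{\mathbf n}$ and $\bar\xi=\hat{\mathbf n}^{-1}\sum_{\mathbf i}\xi(\delta\mathbf i)$. Gaussian integration by parts, conditionally on $S$, gives
$$\operatorname{cov}(U_g(m_b),\bar\xi)=\mathbb E\phi_g'(Y(0)-m_b)\,\operatorname{var}\bar\xi.$$
We have $\mathbb E\phi_g'(Y(0)-m_b)\to\kappa$ and $V\operatorname{var}\bar\xi\to\int\gamma$. The Cauchy–Schwarz inequality gives $\sigma_N^2\ge\kappa^2\int\gamma$. □

**Proof of Theorem 4** Choose $\epsilon_{\mathbf n}\to0$ such that $\mathbb P(|\hat b/b-1|>\epsilon_{\mathbf n})\to0$. Replacing $\hat b$ by $b$ on the exceptional event, we may assume that $|\hat b/b-1|\le\epsilon_{\mathbf n}\le1/2$.

Let $f_{\mathbf n,s}$ be the estimate with bandwidth $s$. Then $s\,\partial_sf_{\mathbf n,s}$ is the kernel estimate whose kernel has Fourier transform $\hat K_1(t)=t\hat K'(t)$. The proofs of Theorem 1 and of (15) use $K$ only through the decay bound in (5). They therefore apply to the centered part of $s\,\partial_sf_{\mathbf n,s}$, uniformly for $s\in[b/2,2b]$. Also $|\hat K_1(t)|\le Ct^2$, and the characteristic function of $Y(0)$ has Gaussian decay. So the mean of $s\,\partial_sf_{\mathbf n,s}$ and the $x$-derivative of this mean are uniformly $O(b^2)=O(r)$.

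Integrate these bounds with respect to $ds/s$ over $|s/b-1|\le\epsilon_{\mathbf n}$. For $\Delta=f_{\mathbf n,\hat b}-f_{\mathbf n,b}$ and $h\ge r$, we obtain
$$\Big\|\sup_{\mathbb R}|\Delta|\Big\|_4\to0,\qquad \Big\|\sup_{|y-m_b|\le h}|\Delta(y)-\Delta(m_b)|\Big\|_4\le C\epsilon_{\mathbf n}rh.$$
Step 1 above thus holds with $Z+\Delta$ in place of $Z$, and $\Delta$ changes the local process only by $o_{\mathbb P}(1)$. □

**Proof of Corollary 1** For bounded $F$, H3 gives $\operatorname{var}\{\hat{\mathbf n}^{-1}\sum F(X_{\mathbf i})\}\le C\|F\|_\infty^2/V$. By truncation, $\hat\sigma^2\to\sigma^2:=\operatorname{var}Y(0)>0$ in probability. Put $b=1.06\,\sigma\hat{\mathbf n}^{-1/5}$, so that $\hat b/b\to1$ in probability. Since $\delta=(V/\hat{\mathbf n})^{1/2}$,
$$\delta/b\asymp(V/\hat{\mathbf n}^{3/5})^{1/2}\to0,\qquad bV^{1/3}\asymp(V/\hat{\mathbf n}^{3/5})^{1/3}\to0.$$
Moreover $L\asymp\log\hat{\mathbf n}=o(V^{2/15})$. Theorems 2(i) and 4 apply. □
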